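\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{algorithm,algpseudocode}
\usepackage[hmargin=1in,vmargin=.85in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\by}{\mathbf{y}}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\fl}{fl}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{\bf Localization, Embedded Eigenvectors, and Optimal Recovery with the Graph Laplacian}
\author{Claude}
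\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Unnormalized spectral clustering splits a graph by the signs of the Fiedler vector of $L=D-A$. For the two-community stochastic block model with edge probabilities $\alpha\log n/n$ and $\beta\log n/n$, Deng, Ling and Strohmer proved that this is exact when $\sqrt\alpha-\sqrt\beta>\sqrt2$. They also observed that for weaker signals the communities seem to move to another eigenvector. We show that the Fiedler vector has a sharp threshold for weak consistency, at $\frac{\alpha-\beta}{2}-\beta\log\frac{\alpha+\beta}{2\beta}=1$, but that the Laplacian itself has none. For every $\alpha>\beta>0$, an eigenvector selected by its $\ell_1/\ell_\infty$ ratio attains the minimax error exponent, even when its index is a power of $n$. Both results rest on a localization theorem which also applies to the Erd\H{o}s--R\'enyi graph. At energies macroscopically separated from zero and from the mean degree, and outside one interval of polynomially small length, every eigenvector of $L$ is concentrated on a bounded number of vertices. This covers $n^{1-c}$ eigenvectors for any $c>0$.
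\end{abstract}

\section{Introduction}

Eigenvectors of graph Laplacians are a standard tool for dividing a network into communities. The oldest version of the method takes the signs of the Fiedler vector, the second eigenvector of $L=D-A$. This version is known to be fragile. A vertex of unusually small degree creates a small eigenvalue of its own, and the usual advice is to distrust every eigenvector of $L$ whose eigenvalue is not below the minimum degree~\cite{vL07,vLBB08}. In this paper we ask what $L$ knows about the communities once that advice applies.

We work with the stochastic block model $\mathcal G(n,p,q)$ of~\cite{HLL83}. A vector $\sigma\in\{\pm1\}^n$ with $\sum_x\sigma_x=0$ defines two communities. Distinct vertices $x,y$ are joined independently, with probability $p$ if $\sigma_x=\sigma_y$ and $q$ otherwise. Throughout,
\[
p=\frac{\alpha\log n}{n},\qquad q=\frac{\beta\log n}{n},\qquad \alpha\ge\beta>0\ \text{ fixed}.
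\]
The case $\alpha=\beta$ is the Erd\H{o}s--R\'enyi graph. Our results are expressed through
\[
\gamma=\frac{\alpha+\beta}{2},\qquad \rho=\frac{(\sqrt\alpha-\sqrt\beta)^2}{2},\qquad h(t)=t\log\frac t\gamma-t+\gamma .
\]
The mean degree is about $\gamma\log n$, and about $n^{1-h(t)}$ vertices have degree near $t\log n$.

The vector $\sigma$ is an eigenvector of $\E L$ with eigenvalue $\beta\log n$. If $h(\beta)<1$, this eigenvalue lies in the midst of polynomially many eigenvalues created by vertices of small degree. We address three questions. When exactly does the Fiedler vector stop working? Does some other eigenvector of $L$ take over, and can it be recognized from the data? What do the remaining eigenvectors look like?

\subsection{Related work and our contributions}

Exact recovery of $\sigma$ is possible for $\rho>1$ and impossible for $\rho<1$~\cite{ABH16,MNS16}. For $\rho<1$ the minimax expected number of errors is $n^{1-\rho+o(1)}$~\cite{ZZ16}. Abbe, Fan, Wang and Zhong~\cite{AFWZ20} proved that the second eigenvector of the adjacency matrix attains both limits. Deng, Ling and Strohmer~\cite{DLS21} proved exact recovery for $\rho>1$ with the unnormalized and the normalized Laplacian. Bhaskara et al.~\cite{BJK24} later found semirandom models in which the unnormalized Laplacian succeeds and the normalized one fails, which is one reason to understand $L$ itself. These spectral analyses all rely on an eigengap.

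In~\cite{DLS21} the gap of $L$ comes from a condition called (A1), which is equivalent to $h(\beta)>1$. The experiments in that paper show the Fiedler vector performing poorly below the exact recovery threshold, while a different eigenvector of $L$ often agrees well with $\sigma$. That observation is our starting point. Localized eigenvectors have long been recognized as an obstacle to spectral partitioning~\cite{KK15}. The usual remedy is to change the matrix~\cite{LLV17,Zha16}, in~\cite{Zha16} with the help of a numerical measure of localization.

Proving localization on random graphs is difficult because the disorder is discrete. For the adjacency matrix of the Erd\H{o}s--R\'enyi graph with logarithmic degree, Alt, Ducatez and Knowles proved that eigenvectors outside the bulk are concentrated near a polynomially small fraction of the vertices~\cite{ADK21}. They proved full localization for the $n^{c}$ most extreme eigenvectors, for any $c<1/24$~\cite{ADK24}. For the Laplacian, the extreme eigenvalues have been related to extreme degrees and to small pendant trees~\cite{Riv23,DR23}. We know of no earlier localization theorem for polynomially many Laplacian eigenvectors in this regime.

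Our contributions are the following.
\begin{enumerate}[(1)]
\item \emph{Localization in both spectral tails} (Theorem~\ref{thm:loc}). Every eigenvector with $\lambda/\log n$ bounded away from $0$ and $\gamma$ is concentrated on $O(1)$ vertices, unless $\lambda$ lies in one polynomially short interval near $\beta\log n$. For the Erd\H{o}s--R\'enyi graph there is no exceptional interval.
\item \emph{Optimal recovery for all $\alpha>\beta$} (Theorem~\ref{thm:rec}). Among the eigenvectors in the lower tail, the one with the largest ratio $\norm u_1/\norm u_\infty$ misclassifies at most $n^{1-\rho+o(1)}$ vertices. No trimming, regularization or refinement is used.
\item \emph{The threshold of the classical algorithm} (Theorem~\ref{thm:fied}). The Fiedler vector attains this error bound if $h(\beta)>1$ and is not even weakly consistent if $h(\beta)<1$. So (A1) is sharp.
\end{enumerate}
For example, if $\alpha=6$ and $\beta=2$, the Fiedler vector makes $\Omega(n)$ errors, while an eigenvector of index about $n^{0.39}$ makes fewer than $n^{0.47}$.

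Several ingredients of the proofs come from earlier work. Removing the resonant vertices is in the spirit of~\cite{ADK24}. Resolvent expansions are classical in localization theory~\cite{FS83,AM93}, and bounds on determinants of resolvent minors go back to Minami~\cite{Min96}. Combinatorial anticoncentration for discrete disorder appears in~\cite{BK05}, and it is applied scale by scale in~\cite{Imb21,ADK24}. Our leave-one-out step follows~\cite{AFWZ20,DLS21}. The new element is a closed hierarchy of determinant moments. In this hierarchy anticoncentration is needed only for sets of vertices that have no further resonance nearby, and this lets us reach spectral scale $1/n$.

\subsection{Organization of our paper}
Section~\ref{s:prelim} describes the algorithm and collects standard tools. Section~\ref{s:main} states the results and the main intermediate steps. All proofs are in Section~\ref{s:proof}.

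\subsection{Notation}
We write $\norm\cdot$ for the Euclidean and spectral norms, $e_x$ for the coordinate vectors, $\ones$ for the all-ones vector, and $J=\ones\ones^T$. The vector $u_V$ agrees with $u$ on $V$ and is zero elsewhere. Submatrices and their inverses are padded with zeros when needed, and $|M|$ is the entrywise modulus of $M$. Eigenvectors are real and have unit length. The letters $c,C$ denote positive constants.

We write $X\preceq Y$ if $X\le n^{o(1)}Y$, where the $o(1)$ is deterministic and depends only on fixed constants. For matrices this is meant entrywise. An event holds \emph{with high probability} (w.h.p.) if its probability is $1-o(1)$, and \emph{with overwhelming probability} if its probability is $1-n^{-\omega(1)}$.

\section{Preliminaries}\label{s:prelim}

\subsection{The Laplacian and spectral clustering}
Let $A$ be the adjacency matrix, $d_x$ the degree of $x$, $D=\diag(d_x)$ and $L=D-A$. The eigenvalues of $L$ are $0=\lambda_1\le\lambda_2\le\cdots$, and $u_2$ denotes a Fiedler vector. The number of errors and the \emph{flatness} of a vector $u$ are
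\[
\err(u)=\min_{s=\pm1}\#\{x: s\sigma_xu_x\le0\},\qquad \fl(u)=\frac{\norm u_1}{\norm u_\infty}\in[1,n].
\]
The classical algorithm returns the signs of $u_2$. Algorithm~\ref{alg} changes only the choice of eigenvector.

\begin{algorithm}[h!]
\caption{Spectral clustering with the flattest eigenvector}\label{alg}
\begin{algorithmic}[1]
\State {\bf Input:} adjacency matrix $A$ and a small constant $\theta>0$.
\State Compute the average degree $\bar d$ and an orthonormal eigenbasis of $L$.
\State Among the basis vectors with eigenvalue in $[\theta\bar d,(1-\theta)\bar d]$, let $\hat u$ maximize $\fl(u)$.
\State Return the signs of $\hat u$.
\end{algorithmic}
\end{algorithm}

\subsection{Perturbation theory and concentration}
Put
\[
\mu=(\gamma-\beta)\log n,\qquad A^*=\frac{\gamma\log n}{n}J+\frac\mu n\sigma\sigma^T,\qquad W=A-A^*,\qquad H=L+A^*=D-W.
\]
Then $A^*=\E A+pI$ is positive semidefinite of rank at most two. If $d_{(i)}$ is the $i$th smallest degree, interlacing and Weyl's inequality give
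\begin{equation}\label{eq:weyl}
d_{(i-2)}-\norm W\le\lambda_i\le d_{(i)}+\norm W,
\end{equation}
where the lower bound requires $i\ge3$. Since $(D-\gamma\log n)\ones=W\ones$, we also have
\begin{equation}\label{eq:resid}
\norm{(L-\beta\log n)\sigma}=\norm{(D-\gamma\log n)\sigma-W\sigma}\le2\sqrt n\,\norm W .
\end{equation}

\begin{lemma}\label{lem:std}
\begin{enumerate}[(i)]
\item For every $r>0$ there is $C$ such that $\norm W\le C\sqrt{\log n}$ and $\max_xd_x\le C\log n$ with probability at least $1-n^{-r}$.
\item Fix $t\in(0,\gamma)$. W.h.p.\ the number of vertices with $d_x\le t\log n$ is $n^{1-h(t)+o(1)}$ if $h(t)<1$ and zero if $h(t)>1$. For $t>\gamma$ the same holds for $d_x\ge t\log n$.
\end{enumerate}
\end{lemma}

For $z=E+\ii\eta$ with $\eta>0$ and a vertex set $V$, let
\[
G=(H-z)^{-1},\qquad G^V=(H_{V^cV^c}-z)^{-1},\qquad \Theta(V)=\Theta(V;z)=|\det G_{VV}|,\qquad\Theta(\emptyset)=1.
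\]
For a square matrix $\Gamma$, let $\im\Gamma=(\Gamma-\overline\Gamma^T)/2\ii$.

\begin{lemma}\label{lem:det}
\begin{enumerate}[(i)]
\item $\Theta(V\cup\{w\})=\Theta(V)\,|G^V_{ww}|$ for $w\notin V$. In particular $\Theta(V)\le\eta^{-|V|}$.
\item $\Theta(V;E+\ii\eta')\le(\eta/\eta')^{|V|}\,\Theta(V;E+\ii\eta)$ for $0<\eta'\le\eta$.
\item If $\Gamma$ is $k\times k$ and $\im\Gamma\le-t<0$ as a quadratic form, then $\norm{\Gamma^{-1}}\le1/t$ and $|\det(\Gamma+\Gamma')|\le(1+\norm{\Gamma'}/t)^k|\det\Gamma|$ for every $\Gamma'$.
\end{enumerate}
\end{lemma}

We use two further published inequalities.

\begin{lemma}[{\bf Kolmogorov--Rogozin}~\cite{Rog61}]\label{lem:KR}
Let $\mathcal Q(X,t)=\sup_x\PP(x\le X\le x+t)$. For independent real random variables $X_i$ and $t\ge t'>0$,
\[
\mathcal Q\Big(\sum_iX_i,t\Big)\le C\,\frac{t}{t'}\Big(\sum_i\big(1-\mathcal Q(X_i,t')\big)\Big)^{-1/2}.
\]
\end{lemma}

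\begin{lemma}[{\bf Row concentration}~\cite{AFWZ20}]\label{lem:row}
Let $X_1,\dots,X_n$ be independent Bernoulli variables with means at most $p$. For fixed $w\in\mathbb R^n\setminus\{0\}$ and $b>0$, with probability at least $1-2e^{-bnp}$,
\[
\Big|\sum_iw_i(X_i-\E X_i)\Big|\le\frac{(2+b)np\,\norm w_\infty}{1\vee\log(\sqrt n\norm w_\infty/\norm w)} .
\]
\end{lemma}
The right side is nondecreasing in each of $\norm w_\infty$ and $\norm w$.

\section{Main results}\label{s:main}

Without an eigengap the Davis--Kahan theorem is of no use, and we work in $\ell_1$ instead. A unit vector proportional to $\sigma$ has $\ell_1$ norm $\sqrt n$, whereas a localized eigenvector turns out to have $\ell_1$ norm $n^{o(1)}$. We show that every eigenvector in the tails is a multiple of an explicit approximation of $\sigma$, plus boundedly many localized peaks, plus a small $\ell_1$ error. Even a faint community component then determines almost all signs.

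\subsection{Reduction to the resonant vertices}\label{s:red}

A \emph{window} is a choice of constants $t_0,\delta,\kappa,\tau$ with
\[
0<4\delta\le\min\{t_0,\gamma,|t_0-\gamma|\},\qquad 0<\kappa<\min\Big\{1,\min_{|t-t_0|\le2\delta}h(t)\Big\},\qquad0<\tau\le\frac\kappa{20}.
\]
It determines an interval of energies and a set of \emph{resonant} vertices,
\[
\cI=[(t_0-\delta)\log n,(t_0+\delta)\log n],\qquad S=\{x:|d_x-t_0\log n|\le2\delta\log n\},\qquad T=S^c .
\]
A vertex is \emph{typical} if $|d_x-\gamma\log n|\le\delta\log n$. Typical vertices lie in $T$.

We separate the geometry from the disorder by sampling the graph in two rounds. Let
\[
\Lambda=\sqrt{\log\log n},\qquad\Delta=2\Lambda\gamma\log n,\qquad\ell=\Big\lceil\frac{3\log n}{\log\log n}\Big\rceil,\qquad r_*=\Big\lfloor\Big(\frac12-\frac\tau4\Big)\frac{\log n}{\log\Delta}\Big\rfloor .
\]
Note that $r_*\le\ell$ and $\Lambda^{C\ell}=n^{o(1)}$. First sample a \emph{host} graph $A^+$ from $\mathcal G(n,\Lambda p,\Lambda q)$. Then declare each host edge \emph{open} independently with probability $1/\Lambda$. The open edges form $A$. Consider the following properties.
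\begin{itemize}
\item[(H1)] Every host degree differs from $\Delta/2$ by at most $\Lambda^{-1/3}\Delta$.
\item[(H2)] For every $V$ with $|V|\le\sqrt\Lambda$, the host graph induced on the ball of radius $r_*$ around $V$ consists of the breadth-first forest rooted at $V$ and at most $\Lambda$ extra edges.
\item[(G1)] $\norm W\le\Lambda\sqrt{\log n}$.
\item[(G2)] Every vertex has at most $\Lambda$ host neighbours that are not typical.
\end{itemize}

\begin{lemma}\label{lem:reg}
With overwhelming probability the host is \emph{regular}: it satisfies (H1) and (H2), and given the host, (G1) and (G2) hold with overwhelming probability. For a regular host and large $n$, $\PP(V\subset S\mid A^+)\le n^{-\kappa|V|}$ whenever $|V|\le2\Lambda$.
\end{lemma}

For $z=E+\ii\eta$ with $E\in\cI$ and $0\le\eta\le1$, define
\[
R=(H_{TT}-z)^{-1},\qquad P=I+RW,\qquad M=(H-z-WRW)_{SS},\qquad\cD=\diag\Big(\frac{1_{x\in T}}{d_x-z}\Big).
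\]
For $\eta>0$ and $V\subset S$, put $Q^V=(G^V)_{SS}$. We compare these matrices with the kernels
\[
K_m=\frac Jn+\sum_{j=0}^m\Big(\frac{A^+}{\Delta}\Big)^j,\qquad K=K_{2\ell}.
\]
They depend only on the host, and under (H1) the row sums of $K_m$ are at most $m+2$.

\begin{lemma}\label{lem:stable}
Assume (H1), $A\le A^+$ and $\norm W\le2\Lambda\sqrt{\log n}$. Then $P=\sum_{j\ge0}(\cD W)^j$, $R=P\cD$, $\norm R\le C/\log n$, and
\[
|P|,\,|R|\preceq K_\ell,\qquad |M|,\,|P^TW|,\,K_\ell^2\preceq K .
\]
In particular $P$ and $R$ have norm $\preceq1$ on $\ell_1$ and on $\ell_\infty$. For every vector $u$,
\begin{equation}\label{eq:ext}
u=R(H-z)u+Pu_S .
\end{equation}
If $\eta>0$ and $V\subset S$, then $Q^V$ is the inverse of the restriction of $M$ to $S\setminus V$, and
\begin{equation}\label{eq:schur}
G^V=R+PQ^VP^T .
\end{equation}
\end{lemma}

The $\ell_1$ bound is where we use that $L$ is a Laplacian and that degrees are logarithmic. Each step of a walk costs roughly a constant factor in $\ell_1$, and only $O(\log n/\log\log n)$ steps matter. Resonant vertices have density at most $n^{-\kappa}$, so they are weakly coupled to one another for every $\kappa>0$.

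\subsection{Moments of resolvent minors}\label{s:mom}

In this subsection we fix a regular host, and $\E$ refers to the states of its edges. Let $E\in\cI$ and $1/n\le\eta\le1$. For $V\subset S$, put
\[
K(V,w)=\frac1n+\sum_{v\in V}K_{vw},\qquad\Psi(V)=\sum_{w\in S\setminus V}K(V,w)\,\norm{Q^Ve_w}_1 .
\]
The quantity $\Psi(V)$ measures the resonances that are still felt from $V$ after $V$ has been removed. We call $V$ \emph{saturated} if $\Psi(V)\le n^{-\kappa/2}$. For a tuple $\mathbf v=(v_1,\dots,v_k)$ of distinct vertices with underlying set $V$, let $\pi(\mathbf v)=\prod_{j\le k}K(\{v_1,\dots,v_{j-1}\},v_j)$. Summing over such $k$-tuples in $S$, define
\[
Z_k=\sum_{\mathbf v}\pi(\mathbf v)\Theta(V),\qquad Y_k=\sum_{\mathbf v}\pi(\mathbf v)\Theta(V)\Psi(V).
\]
Thus $Z_1=\frac1n\sum_{w\in S}|G_{ww}|$ and $Y_0=\Psi(\emptyset)=\frac1n\sum_{w,w'\in S}|G_{ww'}|$.

Lemma~\ref{lem:det}(ii) loses a power of $n$ when $\eta$ is decreased by a power of $n$. The key lemma says that, on average, a saturated set suffers no such loss.

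\begin{lemma}[{\bf Resampling}]\label{lem:resample}
Fix $k\ge1$ and $0<\vartheta\le\tau/100$. Let $z=E+\ii\eta$ and $z'=E+\ii\eta'$, where $\eta'=n^{-\vartheta}\eta$ and $n^{-1+\tau}\le\eta'<\eta\le n^{-\tau}$. Let $V$ be a fixed set of $k$ vertices. Let $\mathcal A$ be the event that (G1) and (G2) hold, $V\subset S$, and $V$ is saturated at $z'$. Then
\[
\E\big[\Theta(V;z')1_{\mathcal A}\big]\preceq\E\big[\Theta(V;z)1_{V\subset S}\big].
\]
\end{lemma}

Unsaturated sets can be charged to larger sets, which are rarer. This gives the following bounds of Wegner and Minami type.

\begin{proposition}\label{prop:mom}
For each fixed $k\ge0$, uniformly in $z=E+\ii/n$ with $E\in\cI$,
\[
\E Z_k\preceq n^{-(\kappa-2\tau)k},\qquad\E Y_k\preceq n^{-(\kappa-2\tau)(k+1)}.
\]
\end{proposition}

\subsection{Localization}\label{s:loc}

For real $E\in\cI$ and a vector $u$, define
\[
\phi(E)=\mu R(E)\sigma,\qquad F(E)=\frac1n\sigma^T\phi(E),\qquad a=a(u)=\frac1n\sigma^Tu .
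\]
The vector $\phi$ plays the role that $(D-\lambda_2I)^{-1}A\sigma$ plays in~\cite{DLS21}.

\begin{proposition}[{\bf Structure of eigenvectors}]\label{prop:struct}
Fix a window. W.h.p., for every eigenpair $(\lambda,u)$ of $L$ with $\lambda\in\cI$ there is $U\subset S$ with $|U|\le\lceil3/\tau\rceil$ such that
\begin{equation}\label{eq:struct}
\norm{u-a\phi(\lambda)-P(\lambda)u_U}_1\preceq n^{-\kappa+3\tau}\big(n|a|+\norm u_\infty\big).
\end{equation}
\end{proposition}

Since $\norm{Pu_U}_1\preceq\norm u_\infty$, pairing with $\sigma$ gives
\begin{equation}\label{eq:secular}
n|a|\,|1-F(\lambda)|\le\norm{u-a\phi(\lambda)}_1\preceq\norm u_\infty+n^{1-\kappa+3\tau}|a| .
\end{equation}
So the community component can be large only where $F$ is close to $1$. The next lemma locates that point and describes $\phi$ near it.

\begin{lemma}\label{lem:central}
Let $\alpha>\beta$ and fix a window with $t_0=\beta$ and $h(\beta+2\delta)>\rho$. There are a deterministic $E_*=(\beta+o(1))\log n$ and a constant $c>0$ such that w.h.p.:
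\begin{enumerate}[(i)]
\item $|1-F(E)|\succeq|E-E_*|$ for all $E\in\cI$ with $|E-E_*|\ge n^{-1/2+\tau}$;
\item there is a set $\mathcal B$ with $|\mathcal B|\le n^{1-\rho+\tau}$ such that $\sigma_x\phi_x(E)\ge c$ for all $x\notin\mathcal B$ and $|E-E_*|\le n^{-\tau}$.
\end{enumerate}
\end{lemma}

Such windows exist because $h(\beta)>\rho$. Indeed, as in~\cite{DLS21}, we have $h(\beta)-\rho=\beta(\sqrt x-1-\log\frac{1+x}2)$ with $x=\alpha/\beta$, and the bracket vanishes at $x=1$ and is strictly increasing.

\begin{theorem}[{\bf Localization}]\label{thm:loc}
Let $\alpha\ge\beta>0$, let $\cK\subset(0,\infty)\setminus\{\gamma\}$ be compact, and let $\epsilon>0$. There are a constant $C$ and a deterministic $E_*=(\beta+o(1))\log n$ such that the following hold w.h.p.
\begin{enumerate}[(i)]
\item Let $(\lambda,u)$ be any eigenpair of $L$ with $\lambda/\log n\in\cK$. If $\beta\in\cK$, assume also that
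\[
|\lambda-E_*|\ge n^{\epsilon-\min\{h(\beta),1/2\}} .
\]
Then there is a set $U$ of at most $C$ vertices such that
\[
\sum_{x\notin U}u_x^2\le\frac C{\log n},\qquad\text{and moreover}\qquad\norm u_1\le\fl(u)\preceq1+\frac1{|\lambda-E_*|}.
\]
\item Suppose that $\cK$ is a nondegenerate interval with $\beta\notin\cK$ and $h_0=\min_{\cK}h<1$. Then an orthonormal eigenbasis has $n^{1-h_0+o(1)}$ members with $\lambda/\log n\in\cK$. For all but a fraction $n^{-h_0/4}$ of them, one can take $|U|=1$.
\end{enumerate}
\end{theorem}

\subsection{Community recovery}\label{s:rec}

\begin{theorem}[{\bf Optimal recovery without an eigengap}]\label{thm:rec}
Let $\alpha>\beta>0$ and $\epsilon>0$, and let $0<\theta<\beta/\gamma<1-\theta$. The following hold w.h.p.
\begin{enumerate}[(i)]
\item The eigenvector chosen by Algorithm~\ref{alg} satisfies $\err(\hat u)\le n^{1-\rho+\epsilon}$.
\item Every eigenvector $u$ with eigenvalue in $[\theta\bar d,(1-\theta)\bar d]$ satisfies
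\[
\err(u)\le n^{1+\epsilon}\big(n^{-\rho}+1/\fl(u)\big).
\]
\item If $h(\beta)>1$, then $\hat u$ is the Fiedler vector. If $h(\beta)<1$, its index is $n^{1-h(\beta)+o(1)}$.
\item If $h(\beta)>1/2$, then $|\sigma^T\hat u|=(1-o(1))\sqrt n$.
\end{enumerate}
\end{theorem}

The exponent in (i) is the minimax exponent of~\cite{ZZ16}, which is formulated there for the expected error. Part (ii) says that flatness, which can be computed from the data, certifies the quality of an eigenvector.

\begin{theorem}[{\bf Threshold for the Fiedler vector}]\label{thm:fied}
Let $\alpha>\beta>0$.
\begin{enumerate}[(i)]
\item If $h(\beta)>1$, then for every $\epsilon>0$, w.h.p.\ $\err(u_2)\le n^{1-\rho+\epsilon}$.
\item If $h(\beta)<1$, there is $c>0$ such that $\err(u_2)\ge cn$. This holds w.h.p.\ if $\gamma\ne1$, and with probability bounded away from zero if $\gamma=1$.
\end{enumerate}
\end{theorem}

We do not treat the boundary case $h(\beta)=1$ of Theorem~\ref{thm:fied}. We also leave open whether the condition $h(\beta)>1/2$ in Theorem~\ref{thm:rec}(iv) is necessary. Theorem~\ref{thm:rec}(i) does not need any eigenvector to be close to $\sigma/\sqrt n$ in the Euclidean norm.

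\section{Proofs}\label{s:proof}

\subsection{Proofs for Section 2.2}

\begin{proof}[\bf Proof of Lemma~\ref{lem:std}]
Part (i) is \cite[Theorem 5.2]{LR15} together with the Chernoff bound. For (ii), the Chernoff bound and Stirling's formula show that each vertex is counted with probability $n^{-h(t)+o(1)}$. Two degrees share only one edge variable, so the covariance of two indicators is $O(p)$ times the product of their means. Now apply the inequalities of Markov and Chebyshev.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:det}]
Part (i) follows from Jacobi's identity $\det G_{VV}=\det(H_{V^cV^c}-z)/\det(H-z)$. By the spectral theorem, $|\partial_\eta G^V_{ww}|\le\eta^{-1}\im G^V_{ww}\le\eta^{-1}|G^V_{ww}|$. Integrating this and using (i) gives (ii). In (iii) we have $\norm{\Gamma u}\,\norm u\ge|\bar u^T\Gamma u|\ge t\norm u^2$, and $\det(\Gamma+\Gamma')=\det\Gamma\cdot\det(I+\Gamma^{-1}\Gamma')$.
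\end{proof}

\subsection{Proofs for Section~\ref{s:red}}

\begin{proof}[\bf Proof of Lemma~\ref{lem:reg}]
By the Chernoff bound, (H1) fails with probability at most $2n\exp(-c\Lambda^{1/3}\log n)$.

For (H2), run breadth-first search from $V$ to depth $r_*$, testing only pairs that contain an undiscovered vertex. Under (H1) the search finds $m\le2|V|\Delta^{r_*}$ vertices. The untested pairs among them are independent of the search, and $m^2\Lambda p\preceq n^{-\tau/2}$. So (H1) holds and there are more than $\Lambda$ extra edges with probability at most $n^{-\tau\Lambda/3}$. This allows a union bound over $V$.

Assume (H1) and let $|V|\le2\Lambda$. Ignoring the edges inside $V$ changes degrees by $o(\log n)$. It makes the degrees of the vertices of $V$ independent binomials with means $(\gamma+o(1))\log n$. The Chernoff bound gives $\PP(V\subset S\mid A^+)\le n^{-\kappa|V|}$. In the same way, the probability that no vertex of $V$ is typical is at most $n^{-c|V|}$. Taking $k=\lfloor\Lambda\rfloor+1$, we see that (G2) fails with conditional probability at most $n\Delta^kn^{-ck}$.

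Finally, (G1) fails with probability $\varepsilon_n=n^{-\omega(1)}$ by Lemma~\ref{lem:std}(i). By Markov's inequality, its conditional failure probability exceeds $\sqrt{\varepsilon_n}$ with probability at most $\sqrt{\varepsilon_n}$.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:stable}]
We have $\norm\cD\le(\delta\log n)^{-1}$, and hence $\norm{\cD W}\le C\Lambda^{3/2}\Delta^{-1/2}$. The Neumann series gives the formulas for $P$ and $R$, the bound on $\norm R$, and
\begin{equation}\label{eq:tail}
\Big\|\sum_{j>m}(\cD W)^j\Big\|\preceq\Delta^{-m/2}\qquad(m\le\ell).
\end{equation}
For $m=\ell$ this norm is less than $1/n$. Entrywise, $|\cD A|\le C\Lambda A^+/\Delta$ and $|\cD A^*|\le CJ/n$. The matrix $A^+/\Delta$ has row and column sums at most $1$. So a product of copies of $A^+/\Delta$ and at least one copy of $J/n$ is entrywise at most $J/n$. Therefore
\begin{equation}\label{eq:meanfield}
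|(\cD A)^j|\preceq(A^+/\Delta)^j,\qquad|(\cD W)^j-(\cD A)^j|\preceq J/n\qquad(j\le\ell).
\end{equation}
This proves $|P|,|R|\preceq K_\ell$. The other bounds follow from $|W|,|H-z|\preceq K_1$ and from $K_mK_{m'}\preceq K_{m+m'}$ for $m,m'\le2\ell$. For~\eqref{eq:ext}, note that $R(H-z)u=u_T-RWu_S$. The last assertion is the block inversion formula, since $M$ is the Schur complement of the $T$-block of $H-z$.
\end{proof}

\subsection{Proofs for Section~\ref{s:mom}}

\begin{proof}[\bf Proof of Lemma~\ref{lem:resample}]
For $v\in V$ let $y_v=e_v+G^VWe_v$, and let $\by$ be the matrix with these columns. The Schur complement formula gives
\begin{equation}\label{eq:Gamma}
\Gamma:=(G_{VV})^{-1}=(H-z-WG^VW)_{VV},\qquad\im\Gamma\le-\im z,\qquad\Theta(V)=|\det\Gamma|^{-1}.
\end{equation}
We will find edges whose states add independent noise, spread over a range $\eta$, to the diagonal entries of $\Gamma$. In Steps 1--3 all matrices are evaluated at $z'$.

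Let $r$ be the least integer with $s:=\Delta^{-r}\le\sqrt{\eta'}$. Then $s^2\succeq\eta'$, $n^{-1/2+\tau/2}\preceq s\le n^{-\tau/2}$, and $1\le r\le r_*-2$. In the forest of (H2), a \emph{branch} of $v\in V$ consists of a child of $v$ and all its descendants. It is \emph{free} if it meets no extra edge. All but $3\Lambda$ host edges at $v$ lead into free branches of $v$. In a free branch, the host neighbours of a vertex of depth less than $r_*$ are exactly its parent and its children.

Let $\cE_v$ be the set of host edges joining depth $r$ to depth $r+1$ in the free branches of $v$. Let $X$ be the set of endpoints of all these edges, for all $v$. By (H1), $(\Delta/3)^{r+1}\le|\cE_v|\le\Delta^{r+1}$. Hence $|\cE_v|\succeq1/s$ and $|X|\preceq1/s$. For such an edge $i=(x,x')$, with $x$ at depth $r$, put $b_i=e_x-e_{x'}$.

\medskip\noindent\emph{Step 1: the resolvent on $X$.} Assume that $\mathcal A$ holds. If $x\in X$ lies in a branch of $v$, then $(K_\ell)_{vx}\ge\Delta^{-r-1}\succeq s$. Hence
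\[
s\sum_{x\in X}|P_{xw}|\preceq\sum_{v\in V}(K_\ell^2)_{vw}\preceq K(V,w).
\]
By~\eqref{eq:schur}, $(G^V-R)e_x=\sum_wP_{xw}PQ^Ve_w$ and $y_v-Pe_v=PQ^VP^TWe_v$. Saturation therefore gives
\begin{equation}\label{eq:sat}
s\sum_{x\in X}\norm{(G^V-R)e_x}_1\preceq n^{-\kappa/2},\qquad\norm{y_v-Pe_v}_1\preceq n^{-\kappa/2}.
\end{equation}
In particular $\norm{y_v}\le2$. Let $g_v=\sum_{j\le r_*}(\cD A)^je_v$. By~\eqref{eq:tail}, \eqref{eq:meanfield} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:yg}
\norm{(y_v-g_v)_X}_1\preceq n^{-\kappa/2}+\frac{|X|}n+\sqrt{|X|}\,\Delta^{-r_*/2}\preceq n^{-\tau/8}.
\end{equation}

The entry $g_v(x)$ is a sum over open walks $v=x_0,x_1,\dots,x_j=x$ with $j\le r_*$ and $x_1,\dots,x_j\in T$. Such a walk has weight $\prod_{l\ge1}(d_{x_l}-z')^{-1}$. It stays in the ball and never returns to $V$. So if $x$ lies in a free branch, the walk lies in that branch from its first step on. In particular, $g_v$ vanishes on the free branches of every $v'\ne v$.

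Let $x$ have depth $m$ in a free branch of $v$. Every walk to $x$ uses the whole geodesic. A walk of length $m+2j$ makes exactly $j$ steps away from $x$, so there are at most $(r_*\Delta)^j$ such walks. In modulus, each has at most $(\delta\log n)^{-2j}$ times the weight of the geodesic. Since $r_*\Delta=o(\log^2n)$, we conclude that $g_v(x)$ is $1+o(1)$ times the weight of the geodesic if the geodesic is one of the admissible walks, and is zero otherwise.

It follows that $|b_i^Tg_v|\le C(\delta\log n)^{-r}\preceq s$ for all $i\in\cE_v$. Call $i=(x,x')\in\cE_v$ \emph{active} if the geodesic from $v$ to $x'$ is open and all its vertices other than $v$ are typical. In that case $|g_v(x)|\ge\frac12(C\log n)^{-r}\ge4s$ and $g_v(x')=o(|g_v(x)|)$, so $|b_i^Tg_v|\ge2s$.

Since $d_v\ge2\delta\log n$, some open edge joins $v$ to a typical vertex in a free branch. By (G2), each typical vertex there of depth at most $r$ has at least $\frac\gamma2\log n$ typical children joined to it by open edges. So $\cE_v$ has at least $(\frac\gamma2\log n)^r\succeq|\cE_v|$ active edges.

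\medskip\noindent\emph{Step 2: choice of switches.} Let $N=\lceil n^{2\vartheta}\rceil$ and $\zeta=n^{-\tau/16}$. Independently of the edge states, choose a uniformly random set of $N$ edges from each $\cE_v$. We call them \emph{switches}. We claim that for every configuration in $\mathcal A$, the following hold with probability at least $1/2$ over this choice:
\begin{itemize}
\item[(S1)] $\norm{G^Vb_i}\le1/4$ and $|b_i^TG^Vb_j|\le\zeta$ for all switches $i\ne j$;
\item[(S2)] $|b_i^T(y_v-g_v)|\le\zeta s$ for all switches $i$ and all $v\in V$;
\item[(S3)] each $\cE_v$ contains at least $Nn^{-o(1)}$ active switches.
\end{itemize}
Indeed, a given vertex of $X$ is an endpoint of a given switch with probability $\preceq s$, even after conditioning on one other switch. By~\eqref{eq:sat}, \eqref{eq:yg} and the $\ell_1$ bound on $R$, the three quantities
\[
\norm{(G^V-R)b_i}_1,\qquad|b_i^TRb_j|,\qquad s^{-1}|b_i^T(y_v-g_v)|
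\]
have means $\preceq n^{-\tau/8}=\zeta^2$. We have $\norm R=o(1)$ and $N^2\zeta\le n^{-c}$. So (S1) and (S2) follow from Markov's inequality and a union bound. Property (S3) is Chebyshev's inequality for a hypergeometric variable.

Let $\mathcal A'$ be the intersection of $\mathcal A$ with (S1)--(S3). Then $\E[\Theta(V;z')1_{\mathcal A}]\le2\E[\Theta(V;z')1_{\mathcal A'}]$. Now condition on the set of switches and on the states of all other edges. This decides whether $V\subset S$, because no switch meets $V$. The states $\omega=(\omega_i)$ of the switches are still independent Bernoulli$(1/\Lambda)$ variables. It therefore suffices to prove the following: if \emph{some} state $\omega^0$ belongs to $\mathcal A'$, then
\begin{equation}\label{eq:goal}
\E_\omega\Theta(V;z')\preceq\E_\omega\Theta(V;z).
\end{equation}
Fix such an $\omega^0$. Objects without the argument $\omega$ refer to $\omega^0$.

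\medskip\noindent\emph{Step 3: linearization.} Given $\omega$, let $B$ be the matrix whose columns are the $b_i$ with $\omega_i\ne\omega_i^0$. Let $\Sigma$ be the diagonal matrix of the corresponding signs $1-2\omega_i^0$. Then $H(\omega)=H+B\Sigma B^T$, and $B$ vanishes on $V$. With $\Xi=(\Sigma+B^TG^VB)^{-1}$, the Woodbury identity gives
\[
\Gamma(\omega)=\Gamma+\by^TB\,\Xi\,B^T\by,\qquad\by(\omega)=\by-G^VB\,\Xi\,B^T\by .
\]
Put $c_i=(1-2\omega_i^0+b_i^TG^Vb_i)^{-1}$. By (S1), $2/3\le|c_i|\le2$ and $\norm{\Xi-\diag(c_i)}\le CN\zeta$. By Step 1 and (S2), $\norm{B^Tg_v}\preceq\sqrt Ns$ and $\norm{B^T(y_v-g_v)}\le C\sqrt N\zeta s$. Recall that $b_i^Tg_v=0$ for $i\notin\cE_v$. Define
\[
\xi_v=\sum_{\text{switches }i\in\cE_v}c_i\,(b_i^Tg_v)^2\,1_{\omega_i\ne\omega_i^0},\qquad\widehat\Gamma=\Gamma+\diag(\xi_v).
\]
The $\xi_v$ are independent. The estimates above give $\norm{\Gamma(\omega)-\widehat\Gamma}\preceq N^2\zeta s^2$ and $\norm{\by(\omega)-\by}\preceq Ns$. Hence, for \emph{every} $\omega$,
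\begin{equation}\label{eq:lin}
\norm{\Gamma(\omega;z')-\widehat\Gamma}\le\eta'/2,\qquad\im\widehat\Gamma\le-\eta'/2,\qquad\norm{\by(\omega;z')}\le C .
\end{equation}

\medskip\noindent\emph{Step 4: change of scale.} The resolvent identity gives
\[
\Gamma(\omega;z)-\Gamma(\omega;z')=-(z-z')\,\by(\omega;z)^T\by(\omega;z').
\]
By the spectral theorem, $\norm{y_v(\omega;z)}\le\norm{y_v(\omega;z')}$. So $\norm{\Gamma(\omega;z)-(\widehat\Gamma-\ii\eta I)}\le C\eta$. From~\eqref{eq:Gamma}, \eqref{eq:lin} and Lemma~\ref{lem:det}(iii) we get
\[
\Theta(V;z')\le C|\det\widehat\Gamma|^{-1},\qquad|\det(\widehat\Gamma-\ii\eta I)|^{-1}\le C\,\Theta(V;z).
\]
It remains to show that $\E|\det\widehat\Gamma|^{-1}\preceq\E|\det(\widehat\Gamma-\ii\eta I)|^{-1}$.

We subtract $\ii\eta$ from one diagonal entry at a time. When treating entry $v$, condition on $\xi_{v'}$ for $v'\ne v$. The current matrix has imaginary part at most $-\eta'/2$. Its determinant is a fixed nonzero minor times $\chi=\xi_v-\text{const}$, where $1/\chi$ is the $(v,v)$ entry of its inverse. In particular $|\chi|\ge\eta'/2$ always. We must show that
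\begin{equation}\label{eq:scalar}
\E|\chi|^{-1}\preceq\E|\chi-\ii\eta|^{-1}.
\end{equation}

The variable $\xi_v$ is a sum of $N$ independent terms of modulus $\preceq\eta'$. So $|\chi-\E\chi|\le1$ always. By Hoeffding's inequality there is $\bar\eta$ with $\eta\le\bar\eta\preceq\eta$ and $\PP(|\chi-\E\chi|>\bar\eta)\le n^{-2}$. Consequently
\begin{equation}\label{eq:lower}
\E|\chi-\ii\eta|^{-1}\ge\tfrac12\big(|\E\chi|+2\bar\eta\big)^{-1}.
\end{equation}
Each active term takes two values at distance at least $2s^2$, each with probability at least $1/\Lambda$. For at least half of the active terms the real parts differ by more than $s^2$, or else this is true of the imaginary parts. By (S3) and Lemma~\ref{lem:KR},
\[
\PP(|\chi|\le t)\preceq\frac t{s^2\sqrt N}\preceq\frac t\eta\qquad(t\ge\eta'/2).
\]
Summing over dyadic $t$ shows that $m_0:=\E[|\chi|^{-1}1_{|\chi|\le\eta}]\preceq1/\eta$. If $|\E\chi|>2\bar\eta$, we also have $m_0\le2n^{-2}/\eta'\le1$. If $|\E\chi|>2$, then $m_0=0$. In each of the three ranges of $|\E\chi|$, \eqref{eq:lower} gives $m_0\preceq\E|\chi-\ii\eta|^{-1}$. On the event $|\chi|>\eta$ we have $|\chi|^{-1}\le2|\chi-\ii\eta|^{-1}$. This proves~\eqref{eq:scalar}, and with it~\eqref{eq:goal}.
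\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{prop:mom}]
For fixed $k$, the sum of $\pi(\mathbf v)$ over all $k$-tuples is $\preceq1$. Also $\Psi(V)\preceq\sqrt n/\eta\le n^{3/2}$. Hence $Y_k\preceq n^{3/2}Z_k\preceq n^{k+3/2}$ for every configuration, and the configurations that violate (G1) or (G2) contribute $n^{-\omega(1)}$ to all expectations below.

On the remaining configurations, Lemma~\ref{lem:stable} gives $Q^Ve_w=G^V_{ww}\,(e_w-Q^{V\cup\{w\}}Me_w)$ for $w\in S\setminus V$. Therefore
\begin{equation}\label{eq:column}
\norm{Q^Ve_w}_1\preceq|G^V_{ww}|\,\big(1+\Psi(V\cup\{w\})\big).
\end{equation}
By Lemma~\ref{lem:det}(i), this implies
\begin{equation}\label{eq:hier}
Y_k\preceq Z_{k+1}+Y_{k+1}.
\end{equation}
Let $Z_k^\circ$ be the contribution of the saturated sets to $Z_k$. Then $Z_k\le Z_k^\circ+n^{\kappa/2}Y_k$, so $Z_k+Y_k\preceq Z_k^\circ+n^{\kappa/2}(Z_{k+1}+Y_{k+1})$. Iterating this a fixed number $m$ of times yields
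\begin{equation}\label{eq:iter}
Z_k\preceq\sum_{j=0}^{m-1}n^{j\kappa/2}Z^\circ_{k+j}+n^{m\kappa/2+3/2}Z_{k+m}.
\end{equation}

Choose $\vartheta\le\tau/100$ so that $(1-2\tau)/\vartheta$ is an integer. We show by induction along the finite sequence $\eta=n^{-\tau},n^{-\tau-\vartheta},\dots,n^{-1+\tau}$ that
\begin{equation}\label{eq:ind}
\E Z_k(E+\ii\eta)\preceq n^{-(\kappa-\tau)k}\qquad\text{for every fixed }k\ge1 .
\end{equation}
For $\eta=n^{-\tau}$ this follows from $\Theta(V)\le n^{\tau k}$ and Lemma~\ref{lem:reg}. Assume~\eqref{eq:ind} at $\eta$, and apply~\eqref{eq:iter} at $\eta'=n^{-\vartheta}\eta$. Since $\pi$ depends only on the host, Lemma~\ref{lem:resample} gives $\E Z^\circ_{k+j}\preceq n^{-(\kappa-\tau)(k+j)}$ at $\eta'$. Lemma~\ref{lem:det}(ii) gives $\E Z_{k+m}\preceq n^{-(\kappa-\tau-\vartheta)(k+m)}\le n^{-3\kappa m/4}$. Hence
\[
\E Z_k(E+\ii\eta')\preceq n^{-(\kappa-\tau)k}+n^{3/2-\kappa m/4},
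\]
and a large fixed $m$ completes the induction.

One more use of Lemma~\ref{lem:det}(ii) takes us from $n^{-1+\tau}$ to $1/n$ and proves the bound on $Z_k$. By~\eqref{eq:hier}, $Y_k\preceq\sum_{j=1}^mZ_{k+j}+n^{3/2}Z_{k+m}$. Taking $m$ large proves the bound on $Y_k$.
\end{proof}

\subsection{Proofs for Section~\ref{s:loc}}

From now on probabilities refer to both rounds of sampling. Unless stated otherwise, we work on the event that the host is regular, (G1), (G2) and the bounds of Lemma~\ref{lem:std}(i) hold, and $|S|\le n^{1-\kappa/2}$. This event has high probability. A \emph{grid point} is an element of $\cI\cap n^{-1}\mathbb Z$.

\begin{proof}[\bf Proof of Proposition~\ref{prop:struct}]
Let $z=E+\ii/n$ for a grid point $E$, and put $b=n^{-\kappa+3\tau}$ and $m=\lceil3/\tau\rceil$. Suppose that $\Psi(U)>b$ for all $U\subset S$ with $|U|\le m$. Then $Z_k\le Y_k/b$ for $k\le m$, and~\eqref{eq:hier} gives $b<Y_0\preceq b^{-m}Y_m$. By Proposition~\ref{prop:mom} and Markov's inequality, this has probability $\preceq n^{-\tau(m+1)}\le n^{-3}$. So w.h.p.\ every grid point has a set $U\subset S$ with $|U|\le m$ and $\Psi(U)\le b$.

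Let $(\lambda,u)$ be an eigenpair with $\lambda\in\cI$. Since $u\perp\ones$, we have $(H-\lambda)u=\mu a\sigma$, and~\eqref{eq:ext} gives
\begin{equation}\label{eq:exact}
u=a\phi(\lambda)+P(\lambda)u_S .
\end{equation}
Take a grid point $E$ with $|E-\lambda|\le1/n$, and let $f=(H-z)u=\mu a\sigma+(\lambda-z)u$. Then $\norm{P^Tf}_\infty\preceq|a|+\norm u_\infty/n$. By~\eqref{eq:schur}, $u_S=Q^\emptyset P^Tf$, that is, $Mu_S=(P^Tf)_S$. For any $U\subset S$, the rows indexed by $S\setminus U$ give $u_{S\setminus U}=Q^U(P^Tf-Mu_U)$. Since $|M|\preceq K$ and $K(U,w)\ge1/n$, we obtain
\begin{equation}\label{eq:offU}
\norm{u_{S\setminus U}}_1\preceq\Psi(U)\big(n|a|+\norm u_\infty\big).
\end{equation}
Apply this to the set $U$ found above, and use~\eqref{eq:exact} and the $\ell_1$ bound on $P(\lambda)$.
\end{proof}

We record a first approximation of $\phi$. Applied to $\sigma$, identity~\eqref{eq:ext} reads
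\[
\sigma=(\gamma\log n-E)R\sigma+R(L-\beta\log n)\sigma+P\sigma_S.
\]
With $F_0(E)=\mu/(\gamma\log n-E)$, it follows from~\eqref{eq:resid} that in any window, uniformly in $E\in\cI$,
\begin{equation}\label{eq:phi2}
\norm{\phi(E)-F_0(E)\sigma}\le C\sqrt{n/\log n},\qquad F(E)=F_0(E)+o(1).
\end{equation}

\begin{proof}[\bf Proof of Lemma~\ref{lem:central}]
Fix $E\in\cI$ and a vertex $x$. Let $A'$ be obtained from $A$ by deleting all edges at $x$, and let primes denote the objects built from $A'$. Lemma~\ref{lem:stable} applies to $A'$, because $\norm{A-A'}\le\sqrt\Delta$. Put $\psi=\mu\sigma+W\phi$, so that $\phi=\cD\psi$. Subtracting the corresponding equation for $\phi'$ gives
\begin{equation}\label{eq:loo}
\phi-\phi'=P'w,\qquad w=(\cD-\cD')\psi+\cD'(A-A')\phi .
\end{equation}
The vector $w$ is supported on $x$ and its neighbours.

(i) Under (H1) and (G1), which hold with overwhelming probability, $\norm\phi_\infty,\norm\psi_\infty\preceq1$. Then $\norm w_1\preceq1$ and $|F-F^{(x)}|\preceq1/n$, where $F^{(x)}=\sigma^T\phi'/n$. For an arbitrary graph, let $\bar F=F$ if $\norm W\le\frac\delta2\log n$ and $\bar F=0$ otherwise. Then $\bar F$ is bounded by a constant and continuous in $E$. The blocks $(A_{xy})_{y<x}$ are independent, and $\bar F^{(x)}$ does not depend on the block of $x$. The Efron--Stein inequality gives
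\[
\operatorname{Var}\bar F(E)\le\sum_x\E\big(\bar F-\bar F^{(x)}\big)^2\preceq1/n .
\]
By~\eqref{eq:phi2}, $\E\bar F=F_0+o(1)$ uniformly on $\cI$. As $F_0(\beta\log n)=1$, there is $E_*=(\beta+o(1))\log n$ with $\E\bar F(E_*)=1$. W.h.p.\ $|F(E_*)-1|\preceq n^{-1/2}$. Moreover $dF/dE=\norm\phi^2/(n\mu)\ge c/\log n$ on $\cI$, again by~\eqref{eq:phi2}. This proves (i).

(ii) Take $E=E_*$ and let $\nu=1+\norm\psi_\infty/\log n$, so that $\norm\phi_\infty\le C\nu$. In~\eqref{eq:loo}, the entries of $w$ are $O(\nu/\log n)$ at typical neighbours of $x$. They are $O(\nu)$ at $x$ and at its at most $\Lambda$ other neighbours. So $\norm{\phi-\phi'}\le C\sqrt\Lambda\,\nu$, and therefore $|(W(\phi-\phi'))_x|=o(\nu\log n)$.

The vector $\phi'-F_0\sigma$ is independent of row $x$ of $A$. Its sup norm is at most $C\sqrt\Lambda\,\nu$, and its Euclidean norm is at most $C\nu\sqrt{n/\log n}$. We apply Lemma~\ref{lem:row} conditionally on $A'$, with $b=2/\alpha$, and then insert these two bounds. W.h.p., for all $x$,
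\[
|(W(\phi'-F_0\sigma))_x|\le\frac{C\sqrt\Lambda\,\nu\log n}{\log\log n}=o(\nu\log n).
\]
Hence $\norm{\psi-\mu\sigma-F_0W\sigma}_\infty=o(\nu\log n)$. Since $\norm{W\sigma}_\infty\le C\log n$, this forces $\nu=O(1)$. As $F_0(E_*)=1+o(1)$ and $A^*\sigma=\mu\sigma$, we conclude that $\norm{\psi-A\sigma}_\infty=o(\log n)$.

Let $\mathcal B$ be the set of vertices with $d_x\le(\beta+2\delta)\log n$ or $\sigma_x(A\sigma)_x\le\epsilon_1\log n$. For $x\notin\mathcal B$ we have $\sigma_x\phi_x(E_*)=\sigma_x\psi_x/(d_x-E_*)\ge c$. Exponential Markov with parameter $\frac12\log(\alpha/\beta)$ bounds the probability of the second condition by $n^{-\rho+\frac{\epsilon_1}2\log(\alpha/\beta)+o(1)}$. The first condition has probability at most $n^{-h(\beta+2\delta)+o(1)}\le n^{-\rho}$. So for a small constant $\epsilon_1>0$, w.h.p.\ $|\mathcal B|\le n^{1-\rho+\tau}$. Finally, the resolvent identity and Lemma~\ref{lem:stable} give $\norm{\phi(E)-\phi(E_*)}_\infty\preceq|E-E_*|$.
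\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:loc}]
(i) Call a window \emph{noncentral} if $|t_0-\beta|>\delta$. In such a window $|1-F|\ge c$ by~\eqref{eq:phi2}. So~\eqref{eq:secular} gives
\begin{equation}\label{eq:noncentral}
n|a|\preceq\norm u_\infty .
\end{equation}
If $\beta\notin\cK$, finitely many noncentral windows cover $\cK\log n$, and we set $E_*=\beta\log n$. If $\beta\in\cK$, we need one more window, which we call \emph{central}. For it we take $t_0=\beta$, a small $\tau\le\epsilon/20$, $\kappa=\min\{h(\beta),1\}-\tau$, and $\delta$ so small that $h(\beta+2\delta)>\max\{\kappa,\rho\}$. Let $E_*$ be given by Lemma~\ref{lem:central}, and put
\[
\eta_*=n^{4\tau-\min\{\kappa,1/2\}}\le n^{-\tau}.
\]
In the central window, \eqref{eq:secular} and Lemma~\ref{lem:central}(i) give
\begin{equation}\label{eq:abound}
n|a|\preceq\frac{\norm u_\infty}{|\lambda-E_*|}\qquad\text{if }|\lambda-E_*|\ge\eta_* .
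\end{equation}

Every eigenpair in the statement satisfies~\eqref{eq:noncentral} or~\eqref{eq:abound}. In either case, both $\norm{a\phi}\le C\sqrt n|a|$ and the right side of~\eqref{eq:struct} are $\preceq n^{-\tau}$. Since $\norm{P-I}\le C/\sqrt{\log n}$, we get $\norm{u-u_U}\le C/\sqrt{\log n}$. Also, \eqref{eq:secular} and $\norm\phi_1\le Cn$ show that every eigenvector in a window satisfies
\begin{equation}\label{eq:l1}
\norm u_1\preceq n|a|+\norm u_\infty.
\end{equation}
This gives the bound on $\fl(u)$.

(ii) We claim that in a noncentral window, w.h.p.\ all but $n^{1-4\kappa/3+5\tau}$ basis eigenvectors with $\lambda\in\cI$ have a vertex $v\in S$ with
\begin{equation}\label{eq:single}
\norm{u_{S\setminus\{v\}}}_1\preceq n^{-2\kappa/3},\qquad u_v^2\ge1-C/\log n .
\end{equation}
By the proof of (i), each such eigenvector has a vertex $v\in S$ with $|u_v|\ge c$. By orthonormality, each $v$ serves at most $c^{-2}$ eigenvectors. Let $E,z,f$ be as in the proof of Proposition~\ref{prop:struct}. If $\Psi(\{v\})\le n^{-2\kappa/3}$, then~\eqref{eq:single} follows from~\eqref{eq:offU}, \eqref{eq:exact} and~\eqref{eq:noncentral}.

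Otherwise, note that $u_v=(Q^\emptyset P^Tf)_v$ and $\norm{P^Tf}_\infty\preceq1/n$, so $\norm{Q^\emptyset e_v}_1\succeq n$. By~\eqref{eq:column},
\[
\tfrac1n|G_{vv}|\,\Psi(\{v\})\succeq n^{-2\kappa/3}.
\]
The left side is a term of $Y_1(z)$. The sum of $Y_1$ over all grid points has mean $\preceq n^{1-2\kappa+4\tau}$ given a regular host. Markov's inequality proves the claim.

The number of eigenvalues in $\cK\log n$ is $n^{1-h_0+o(1)}$, by~\eqref{eq:weyl}, Lemma~\ref{lem:std}(ii) and the strict monotonicity of $h$ on $\cK$. Cover $\cK\log n$ by noncentral windows with $\tau=h_0/100$ and $\kappa=h_0-\tau$. The claim then leaves $O(n^{1-1.27h_0})$ exceptions.
\end{proof}

\subsection{Proofs for Section~\ref{s:rec}}

\subsubsection*{The flattest eigenvector}
\begin{proof}[\bf Proof of Theorem~\ref{thm:rec}]
W.h.p.\ $\bar d=(\gamma+o(1))\log n$. We use the windows and the notation of the proof of Theorem~\ref{thm:loc}(i), with $\cK=[\theta\gamma/2,(1-\theta/2)\gamma]$. The symbols $\kappa,\tau,\cI,S$ refer to the central window. Note that $\kappa\ge\min\{\rho,1\}-\tau$.

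\medskip\noindent\emph{Step 1: flat eigenvectors classify well.} If $\fl(u)<n^{2\tau}$, then (ii) is trivial. Suppose that $\fl(u)\ge n^{2\tau}$. By~\eqref{eq:l1} we have $n|a|\succeq\norm u_1$. By~\eqref{eq:noncentral} and~\eqref{eq:abound}, this forces $|\lambda-E_*|<n^{-\tau}$. Choose the sign of $u$ so that $a>0$. By Lemma~\ref{lem:central}(ii), each $x\notin\mathcal B$ with $\sigma_xu_x\le0$ contributes at least $ca$ to $\norm{u-a\phi(\lambda)}_1$. So~\eqref{eq:secular} gives
\begin{equation}\label{eq:cert}
\err(u)\preceq n^{1-\rho+\tau}+\frac n{\fl(u)}+n^{1-\kappa+3\tau}\preceq n^{1+4\tau}\Big(n^{-\rho}+\frac1{\fl(u)}\Big),
\end{equation}
where the last step uses $\fl(u)\le n$. This proves (ii).

\medskip\noindent\emph{Step 2: counting eigenvalues.} Let $z=E+\ii/n$ with $E\in\cI$. Each eigenvalue of $H$ within $1/n$ of $E$ contributes at least $n^2/2$ to the squared Frobenius norm $\norm G_F^2$. By~\eqref{eq:schur},
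\[
\norm G_F^2\le Cn+C\sum_{w\in S}\norm{Ge_w}^2=Cn+Cn\sum_{w\in S}\im G_{ww}\le Cn^2(1/n+Z_1).
\]
So there are at most $C(1/n+Z_1)$ such eigenvalues. The eigenvalue counts of $L$ and $H$ in any interval differ by at most two. Let $\mathcal N(t)$ be the number of eigenvalues of $L$ in $\cI$ within distance $t$ of $E_*$. We apply Proposition~\ref{prop:mom} and Markov's inequality to $O(\log n)$ dyadic values of $t$. W.h.p.,
\begin{equation}\label{eq:count}
\mathcal N(t)\preceq1+n^{1-\kappa+2\tau}\,t\qquad\text{for all }t\ge\eta_* .
\end{equation}

\medskip\noindent\emph{Step 3: a flat eigenvector exists.} The weights $na(u)^2$ of the basis eigenvectors sum to $1$. By~\eqref{eq:resid}, the eigenvalues outside $\cI$ carry weight $o(1)$. By~\eqref{eq:abound} and~\eqref{eq:count}, those in $\cI$ at distance at least $\eta_*$ from $E_*$ carry weight
\[
\preceq\sum_{j\ge0}\frac{\mathcal N(2^{j+1}\eta_*)}{n(2^j\eta_*)^2}\preceq\frac1{n\eta_*^2}+\frac{n^{-\kappa+2\tau}}{\eta_*}\le2n^{-2\tau}.
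\]
So the eigenvalues within $\eta_*$ of $E_*$ carry weight $1-o(1)$. Their number is $\preceq n^{1-2\min\{\kappa,1/2\}+6\tau}$. One of the corresponding eigenvectors, say $u^\star$ with eigenvalue $\lambda^\star$, therefore satisfies
\[
\fl(u^\star)\ge n|a(u^\star)|\succeq n^{\min\{\kappa,1/2\}-3\tau}.
\]

If $\kappa>1/2+8\tau$, we improve this bound. At $z=E_*+\ii/n$, Proposition~\ref{prop:mom} shows that w.h.p.\ $Y_0\preceq n^{-\kappa+2\tau}$. By~\eqref{eq:schur}, the norm of $G$ on $\ell_\infty$ is then
\begin{equation}\label{eq:Ginf}
\norm G_{\infty\to\infty}\preceq n^{1-\kappa+2\tau}\le n^{-2\tau}/\eta_* .
\end{equation}
From $u^\star=G(\mu a\sigma+(\lambda^\star-z)u^\star)$ we get $\norm{u^\star}_\infty\preceq n^{1-\kappa+2\tau}|a|$, and hence $\fl(u^\star)\succeq n^{\kappa-2\tau}$. In all cases,
\[
\fl(\hat u)\ge\fl(u^\star)\succeq n^{\kappa-11\tau}\ge n^{9\tau}.
\]

\medskip\noindent\emph{Step 4: conclusion.} By Step 1, the eigenvalue $\hat\lambda$ of $\hat u$ is within $n^{-\tau}$ of $E_*$. If $\rho\le1$, then~\eqref{eq:cert} gives $\err(\hat u)\preceq n^{1-\rho+16\tau}$. If $\rho>1$, take $\tau<\rho-1$, so that $\mathcal B=\emptyset$. Since $\phi$ vanishes on $S$, also $S=\emptyset$. Then $\hat u=a\phi(\hat\lambda)$ by~\eqref{eq:exact}, and $\err(\hat u)=0$. This proves (i). Since $\hat\lambda=(\beta+o(1))\log n$, part (iii) follows from~\eqref{eq:weyl} and Lemma~\ref{lem:std}(ii).

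For (iv), take $\tau$ so small that $\kappa>1/2+8\tau$. If two basis eigenvectors had eigenvalues within $\eta_*$ of $E_*$, their span would contain a unit vector $u$ orthogonal to $\sigma$ and $\ones$. Then $\norm{(H-z)u}\le2\eta_*$. This contradicts~\eqref{eq:Ginf}, because $G$ is symmetric and so $\norm G\le\norm G_{\infty\to\infty}$. Hence $u^\star$ alone carries weight $1-o(1)$. All other candidates have flatness $\preceq1/\eta_*\le\sqrt n$, so $\hat u=u^\star$.
\end{proof}

\subsubsection*{The Fiedler vector}
\begin{proof}[\bf Proof of Theorem~\ref{thm:fied}]
Part (i) is contained in Theorem~\ref{thm:rec}. We prove (ii).

Suppose first that $\gamma\le1$. The number of isolated vertices has mean $(1+o(1))n^{1-\gamma}$. By the second moment method it is positive w.h.p.\ if $\gamma<1$, and with probability at least $1/2-o(1)$ if $\gamma=1$. In that case $\lambda_2=0$, so $u_2$ is constant on the giant component, which has $n-o(n)$ vertices. Hence $\err(u_2)\ge n/2-o(n)$.

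Now let $\gamma>1$, and let $t_0\in(0,\beta)$ solve $h(t_0)=1$. Write $\lambda=\lambda_2$, and let $u\perp\ones$ be a Fiedler vector. By Lemma~\ref{lem:std}(ii), $d_{(1)}$ and $d_{(2)}$ are $(t_0+o(1))\log n$. So $\lambda\le(t_0+o(1))\log n$ by~\eqref{eq:weyl}, and then $na^2=o(1)$ by~\eqref{eq:resid}. Consequently $\lambda=u^THu-\mu na^2\ge(t_0-o(1))\log n$.

Take a noncentral window at $t_0$ with $\kappa=0.99$ and $\tau=0.01$. Since $1-4\kappa/3+5\tau<0$, property~\eqref{eq:single} has no exceptions. Choose the sign of $u$ so that $u_v=1-o(1)$. Write $u=f-g$ with $f,g\ge0$ of disjoint support, and put $m=\norm f_1=\norm g_1$. Then $1/2\le m\preceq1$ and $\norm{g_S}\preceq n^{-0.66}$. No degree lies below the range defining $S$. Thus, for $x\in T$,
\begin{equation}\label{eq:fg}
\delta\log n\le d_x-\lambda\le C\log n,\qquad(Af)_x-(Ag)_x\le(d_x-\lambda)f_x\le(Af)_x .
\end{equation}

\medskip\noindent\emph{Step 1: the negative part is spread out.} On the support of $g$ we have $(d_x-\lambda)g_x\le(Ag)_x$. Multiplying by $g_x$ and summing gives
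\[
\delta\log n\,\norm g^2-C\log n\,\norm{g_S}^2\le g^TAg\le\norm W\norm g^2+pm^2 .
\]
Hence, for every vertex set $X$,
\begin{equation}\label{eq:gflat}
\norm g\le\frac{Cm}{\sqrt n},\qquad\sum_{x\in X}(Ag)_x\le Cm\log n\sqrt{|X|/n}.
\end{equation}

\medskip\noindent\emph{Step 2: $m\to\infty$.} For fixed $j$, let $X_j$ be the set of typical vertices within distance $j$ of $v$ in $A$, and let $m_j=\norm{f_{X_j}}_1$. We have $|X_j|\preceq1$, and $d_x-\lambda\le(\gamma-2\delta)\log n$ on $X_j$. By (G2), $v$ has at least $\delta\log n$ neighbours in $X_1$. Each vertex of $X_j$ has at least $(\gamma-\delta-o(1))\log n$ neighbours in $X_{j+1}$. Summing~\eqref{eq:fg} over these sets and using~\eqref{eq:gflat}, we obtain $m_1\ge c$ and $m_{j+1}\ge(1+c)m_j-o(1)$. As $j$ is arbitrary, $m\to\infty$.

\medskip\noindent\emph{Step 3: $u$ nearly sums to zero on each community.} Fix a small $\varepsilon>0$. The constants $c,C$ below do not depend on it. Let $d_x^{\rm out}$ be the number of neighbours of $x$ in the other community, and let
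\[
X_*=\{x:|2d_x^{\rm out}-\beta\log n|>\varepsilon\log n\}.
\]
With $k=\lfloor\Lambda\rfloor+1$, the probability that some vertex has $k$ neighbours in $X_*$ is at most $n(np)^kn^{-c_\varepsilon k}=o(1)$, by the argument used for (G2). So we may assume that every vertex has at most $\Lambda$ such neighbours. The eigenvalue equation then gives $\delta\log n\,\norm{u_{X_*\cap T}}_1\le\Lambda\norm u_1$. Since $\norm{u_S}_1\le2$, Step 2 shows that $\norm{u_{X_*\cup S}}_1=o(m)$. From $(L\sigma)_x=2d_x^{\rm out}\sigma_x$ we get
\[
(\beta\log n-\lambda)\,\sigma^Tu=\sum_x(\beta\log n-2d_x^{\rm out})\,\sigma_xu_x ,
\]
so $|\sigma^Tu|\le C\varepsilon m$. As $\ones^Tu=0$, the sums of $f$ and of $g$ over either community differ by at most $C\varepsilon m$.

\medskip\noindent\emph{Step 4: the signs cannot be nearly correct.} Suppose that $\err(u)\le\varepsilon^4n$. Name the communities $\mathcal C_1,\mathcal C_2$ so that $u>0$ on $\mathcal C_1\setminus X$ and $u<0$ on $\mathcal C_2\setminus X$, where $|X|\le\varepsilon^4n$. By~\eqref{eq:gflat}, $\norm{g_{\mathcal C_1}}_1\le C\varepsilon^2m$. By Step 3,
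\begin{equation}\label{eq:C1}
\norm{f_{\mathcal C_1}}_1\le C\varepsilon m .
\end{equation}
For small $\varepsilon$ it follows that $\norm{f_{X\cap T}}_1\ge m/2$. Let $B=\{x:f_x>m\log n/(\varepsilon^2n)\}$. Then $|B|\le\varepsilon^2n/\log n$ and $\norm{f-f_B}^2\le m^2\log n/(\varepsilon^2n)$. By~\eqref{eq:fg},
\begin{align*}
\frac{\delta m\log n}2\le\sum_{x\in X}(Af)_x&\le C\log n\,\norm{f_B}_1+p|X|m+\sqrt{|X|}\,\norm W\norm{f-f_B}\\
&\le C\log n\,\big(\norm{f_B}_1+\varepsilon m\big).
\end{align*}
So $\norm{f_B}_1\ge cm$. By~\eqref{eq:C1} and Step 3, the set $B'=(B\cap\mathcal C_2)\setminus X_*$ also satisfies $\norm{f_{B'}}_1\ge cm$, with a smaller $c$.

Each vertex of $B'$ has at least $\frac\beta4\log n$ neighbours in $\mathcal C_1\cap T$. Let $X'$ be the set of all these neighbours, so that $|X'|\le C\varepsilon^2n$. Summing~\eqref{eq:fg} over $X'$ and using~\eqref{eq:gflat} gives
\[
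C\log n\,\norm{f_{\mathcal C_1}}_1\ge cm\log n-C\varepsilon m\log n .
\]
For small $\varepsilon$ this contradicts~\eqref{eq:C1}. Hence $\err(u)>\varepsilon^4n$ w.h.p.
\end{proof}

\end{document}
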